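\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{Value Matrices that Force Clustering in Causal Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kpr} proved that causal self-attention on the sphere drives almost every initial configuration to a single cluster, for arbitrary Query and Key matrices, when the Value matrix $V$ is the identity. We extend this theorem to every $V$ whose symmetric part is a positive multiple of the identity, and to small perturbations of such matrices. All three matrices may vary with the layer. We also strengthen the conclusion: each new token has exactly one exceptional starting point, and collapse occurs with high probability by a depth that is polynomial in the number of tokens and independent of the dimension. Finally, we prove a converse. Among matrices with distinct eigenvalues whose largest real part is nonzero, no other $V$ forces a single cluster for all bounded layer-dependent Queries and Keys. For normal $V$ this classification already holds with constant weights.
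\end{abstract}

\section{Introduction}

A Transformer \citep{vaswani} moves the representations of its tokens through a long stack of attention layers. If depth is treated as time, the tokens become interacting particles, and normalization confines them to a sphere \citep{sander,glpr}. In the architectures used for generation the interaction is causal: a token sees only itself and the tokens before it.

The main theorem of \citet[Theorem~4.1]{kpr} describes this system for $V=I_d$. Whatever the constant Query and Key matrices $Q,K$, almost every initial configuration collapses onto the first token. Their proof uses the center-stable manifold theorem and gives no bound on the depth needed. The independence from $Q$ and $K$ is the striking part of the statement, and it leads to the question studied here: \emph{which Value matrices force a single cluster, regardless of the Queries and Keys?}

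\medskip
\noindent\textbf{Our contributions.} Call $V$ \emph{conformal} if $V=\lambda I_d+\Omega$ with $\Omega^\top=-\Omega$. Theorem~\ref{thm:main} proves collapse for every conformal $V$ with $\lambda>0$, however large $\Omega$ is, and for all bounded layer-dependent $Q,K$. The cluster rotates, and the tokens approach it at the exact rate $e^{-\lambda t/2}$. Collapse persists under layer-dependent perturbations of $V$, of a size that depends neither on the number of tokens $n$ nor on the dimension $d$. The theorem also describes the exceptional initial conditions and bounds the depth of collapse. To our knowledge, these last two conclusions are new for arbitrary $Q,K$ even when $V=I_d$.

Theorem~\ref{thm:converse} shows that the class cannot be enlarged within the diagonalizable matrices whose leading eigenvalues are simple and have nonzero real part. For every other such $V$, suitable Queries and Keys keep two tokens apart forever, from an open set of initial conditions. Table~\ref{tab:summary} summarizes the results, and Section~\ref{sec:limitations} lists what they leave open.

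\begin{table}[t]
\caption{Final configurations. The last two rows assume that $V$ has distinct eigenvalues and $\lambda_{\max}\neq0$.}
\label{tab:summary}
\centering
\begin{tabular}{llll}
\toprule
Value matrix & Queries and Keys & Outcome & Theorem\\
\midrule
$\lambda I_d+\Omega$, $\lambda>0$ & any bounded $Q(t),K(t)$ & one cluster & \ref{thm:main}\\
$V(t)$ near $\lambda I_d+\Omega$, $\lambda>0$ & any within a given bound & one cluster & \ref{thm:main}\\
not as in the first row & some bounded $Q(t),K(t)$ & no collapse on an open set & \ref{thm:converse}\\
normal, not as in the first row & some constant $Q,K$ & no collapse on an open set & \ref{thm:converse}\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Related work.} \citet{abella} obtain consensus for causal attention with time-varying Queries and Keys, for $V=I_d$ and, when the tokens start in a hemisphere, for symmetric $V$. Layer dependence at $V=I_d$ is therefore not a contribution of this paper. The token-by-token induction that we use also comes from their work and from \citet{kpr}.

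For a real leading eigenvalue, \citet{kpr} proposed two conjectures. \citet{nguyen} give partial results on the two-cluster conjecture for symmetric $V(t)$ and block-structured $Q^\top K$. A single exceptional trajectory already appears in their analysis of a scalar reduced equation. \citet{yi} disproves that conjecture by choosing $Q^\top K$ so that a prescribed configuration becomes a sink, and our converse develops this idea for moving configurations. For a repeated real leading eigenvalue, Yi proves the single-cluster conjecture when $n$ is at most the multiplicity or the eigenspace has codimension one. The hypotheses of both conjectures exclude conformal matrices with $\Omega\ne0$.

In the synchronization literature, $\lambda I_d+\Omega$ is the frustration matrix of the Lohe sphere model \citep{ha}. The M\"obius structure of such models with uniform all-to-all coupling is well known \citep{ha,lipton}, and identity~\eqref{eq:mobius} below is a form of it.

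\section{Causal attention}

Let $n,d\geq2$. The matrices $Q,K$ and the inverse temperature $\beta$ enter the model only through $A(t)=\beta Q(t)^\top K(t)$, and every matrix $A(t)$ arises in this way. The tokens $x_1,\dots,x_n\in\Sp^{d-1}$ solve
\begin{equation}
\tag{CSA}\label{eq:csa}
\dot x_k=\Pj_{x_k}\Big(\sum_{j=1}^k a_{kj}V(t)x_j\Big),
\qquad
a_{kj}=\frac{e^{\la x_k,A(t)x_j\ra}}{\sum_{i=1}^k e^{\la x_k,A(t)x_i\ra}},
\end{equation}
where $\Pj_xy=y-\la x,y\ra x$. The functions $A$ and $V$ are bounded and measurable. Solutions are Lipschitz, and differential relations are understood to hold for almost every $t$. Constant $A$ and $V$ give the model of \citet{kpr}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Sp(U)$ for the unit sphere of a subspace $U$.

The first $k$ tokens form a closed system. We say that they \emph{collapse} if $|x_j(t)-x_1(t)|\to0$ for every $j\leq k$.

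\section{Single token dynamics}

Suppose that $V$ is constant. The first token is $\xi(t)=e^{tV}x_1(0)/|e^{tV}x_1(0)|$. If a token $x$ has all its predecessors at $\xi$ and gives them total weight $a$, then
\begin{equation}
\label{eq:single}
\dot\xi=\Pj_\xi V\xi,\qquad \dot x=\Pj_xVx+aF_\xi(x),\qquad F_\xi(x):=\Pj_xV(\xi-x).
\end{equation}
For conformal $V$ the term $\Pj_xVx=\Omega x$ is a rigid rotation, and $F_\xi$ has the following structure.

\begin{lemma}
\label{lem:mobius}
Let $V=\lambda I_d+\Omega$ be conformal with $\lambda\neq0$. The matrix $R=(V-2\lambda I_d)^{-1}V$ is orthogonal and commutes with $V$. For a unit vector $\xi$ and $r=R\xi$,
\[
F_\xi(\xi)=F_\xi(r)=0,\qquad \la V\xi,\xi\ra=\lambda,\qquad \la V\xi,r\ra=-\lambda,\qquad |\xi-r|\geq 2|\lambda|/\|V\|.
\]
Moreover, for all unit vectors $x,y$,
\begin{equation}
\label{eq:mobius}
\la x-y,F_\xi(x)-F_\xi(y)\ra=-\tfrac12\la V\xi,x+y\ra\,|x-y|^2 .
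\end{equation}
\end{lemma}

The proof is in Section~\ref{sec:proof_mobius}. Both $\xi(t)$ and $R\xi(t)$ solve $\dot y=\Omega y$, so applying~\eqref{eq:mobius} to each gives
\begin{equation}
\label{eq:ratio}
\frac{d}{dt}\log\frac{|x-R\xi|}{|x-\xi|}=\lambda a .
\end{equation}
When $\lambda>0$, the token travels from $R\xi$ to $\xi$, and attention affects only its speed. For $V=I_d$ the repelling point $R\xi$ is the antipode of $\xi$.

\section{Final configuration}

Our main result shows that this picture survives when the earlier tokens have not yet merged and $V$ is only close to conformal.

\begin{theorem}
\label{thm:main}
For every $B\geq0$ and $M\geq1$ there are $\eta,c,C>0$, depending only on $B$ and $M$, with the following property. Let $V_0=\lambda I_d+\Omega$ be conformal, with $\lambda>0$ and $\|V_0\|\leq M\lambda$. Suppose that
\[
\|A(t)\|\leq B,\qquad \|V(t)-V_0\|\leq\eta\lambda\qquad\text{for all }t\geq0 .
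\]
Then the dynamics~\eqref{eq:csa} satisfy the following, for all $n,d\geq2$.
\begin{itemize}
\item[(i)] Let $2\le k\le n$ and fix initial positions for which the first $k-1$ tokens collapse. There is exactly one $x_k(0)\in\Sp^{d-1}$ for which the first $k$ tokens do not collapse. In particular, all $n$ tokens collapse for almost every initial condition. Whenever they collapse, they do so exponentially fast.
\item[(ii)] Let the initial positions be independent and uniform, and let $0<\eps<1$. With probability at least $1-\eps$,
\[
\max_{k\leq n}|x_k(t)-x_1(t)|\leq e^{-c\lambda t}\qquad\text{for all }t\geq \lambda^{-1}n^{C}\log(2/\eps).
\]
\item[(iii)] If $V(t)\equiv V_0$, then $x_1(t)=e^{t\Omega}x_1(0)$. On every collapsing trajectory with $x_2(0)\neq x_1(0)$, the quantity
\[
e^{\lambda t/2}\max_{k\leq n}|x_k(t)-e^{t\Omega}x_1(0)|
\]
stays between two positive constants, which depend on the trajectory.
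\end{itemize}
\end{theorem}

Since $B$ and $M$ are arbitrary, there is no smallness assumption when $V(t)\equiv V_0$. Theorem~4.1 of \citet{kpr} is the almost-everywhere statement in (i) for $V(t)\equiv I_d$ and constant $A$.

The proof is in Section~\ref{sec:proof_main}. Away from $x_1$ and $Rx_1$, identity~\eqref{eq:ratio} holds up to a small error. Near $Rx_1$ the flow expands every distance, because the derivative of the attention weight is multiplied by a field that vanishes there. Only one trajectory can therefore stay near $Rx_1$. These estimates need the earlier tokens to be close to $x_1$ only on average. This lets us add a fixed fraction of new tokens at each step of the induction, which leads to (ii).

\begin{remark}
By (i), collapse is almost sure for any independent initial positions with atomless laws, even singular ones. The theorem also holds for an average of several heads $(A_h(t),V_h(t))$, each satisfying the hypotheses with the same $V_0$. Indeed, the decomposition~\eqref{eq:decomp} and the bounds on its terms are preserved by averaging.
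\end{remark}

\section{Stable separation}

We now take $V$ constant and ask whether any other matrix forces collapse. Let $\lambda_{\max}$ be the largest real part of an eigenvalue of $V$, and call the eigenvalues with this real part \emph{leading}.

\begin{theorem}
\label{thm:converse}
Let $V$ be diagonalizable over $\mathbb C$, with simple leading eigenvalues and $\lambda_{\max}\neq0$. Suppose that $V+V^\top$ is not a positive multiple of $I_d$. Then there are a bounded measurable $A(t)$ of rank at most one and a nonempty open set of initial positions $(x_1(0),x_2(0))$ on which
\[
\inf_{t\geq0}|x_2(t)-x_1(t)|>0 .
\]
If $V$ is normal, the same conclusion holds for a constant matrix $A$, with no restriction on its rank.
\end{theorem}

Later tokens do not affect the first two, so the two theorems together give a classification.

\begin{corollary}
Let $V$ have distinct eigenvalues and $\lambda_{\max}\neq0$, and let $n\geq2$. Almost every initial condition collapses for every bounded measurable $A(t)$ if and only if $V+V^\top$ is a positive multiple of $I_d$. If $V$ is normal, the equivalence also holds with $A$ restricted to constant matrices.
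\end{corollary}

Theorem~\ref{thm:converse} is proved in Section~\ref{sec:proof_converse}. When there is a single real leading eigenvalue, the obstruction is the familiar stable antipodal pair \citep{kpr,yi}. The new cases have non-real leading eigenvalues, so that the first token never stops moving. We regard the weight $a$ in~\eqref{eq:single} as a control and construct a trajectory that does not collapse. Its linearization is controllable on a suitable invariant subspace, provided that
\begin{equation}
\label{eq:gap}
g=\la x,Vx\ra-\la\xi,V\xi\ra
\end{equation}
keeps taking values away from zero. Attention scores can then implement a stabilizing feedback. The function $g$ vanishes for all $x,\xi$ exactly when $V$ is conformal.

\begin{remark}
The constant $\eta$ in Theorem~\ref{thm:main} must depend on $B$. Consider
\[
V=\begin{pmatrix}1&-1&0\\1&1&0\\0&0&1-\kappa\end{pmatrix}
\]
with small $\kappa>0$. By Theorem~\ref{thm:main}, every $A$ with $\|A\|\le1$ gives almost sure collapse. By Theorem~\ref{thm:converse}, some other constant $A$ does not. Thus $V$ alone need not determine the final configuration when its leading eigenvalues are non-real.
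\end{remark}

\section{Limitations}
\label{sec:limitations}

The converse does not treat Jordan blocks, repeated leading eigenvalues, or $\lambda_{\max}=0$. The last two restrictions cannot simply be deleted from Theorem~\ref{thm:converse}. Two tokens collapse almost surely for $V=\operatorname{diag}(1,1,0)$ and every constant $A$ \citep{yi}. They also collapse when $V$ is the quarter turn of the plane, since the angle between them solves $\dot\varphi=a_{21}(\cos\varphi-1)$. We do not settle the conjecture of \citet{kpr} on repeated real leading eigenvalues.

For non-normal $V$ our counterexamples use layer-dependent scores, and we do not know whether constant scores always suffice. The exponent $C$ in the depth bound is not optimized, and we prove no matching lower bound. Finally, the model has continuous depth and no MLP layers.

\appendix

\section{Final configuration}

\subsection{Proof of Lemma~\ref{lem:mobius}}
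\label{sec:proof_mobius}

The matrix $V$ is normal and invertible, and $V-2\lambda I_d=-V^\top$. Hence $R=-(V^\top)^{-1}V$ is orthogonal and commutes with $V$. The bound on $|\xi-r|$ follows from $I_d-R=2\lambda(V^\top)^{-1}$.

Clearly $F_\xi(\xi)=0$ and $\la V\xi,\xi\ra=\lambda$. Since $\Pj_xVx=\Omega x$, we have
\[
F_\xi(x)=V\xi-\la V\xi,x\ra x-\Omega x .
\]
The relation $V\xi=\Omega r-\lambda r$ gives $\la V\xi,r\ra=-\lambda$ and $F_\xi(r)=0$. Identity~\eqref{eq:mobius} follows from the last display, the skew-symmetry of $\Omega$, and $\la x-y,x\ra=-\la x-y,y\ra=|x-y|^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

Rescale time so that $\lambda=1$, and assume $\eta\le1$. All constants in this section, including those in $O(\cdot)$, depend only on $B$ and $M$. Define $R$ and $F_\xi$ from $V_0$, and put
\[
\xi=x_1,\quad r=R\xi,\quad v=V_0\xi,\quad \Delta=V(t)-V_0,\quad \delta_j=|x_j-\xi|,\quad e_k=\frac1k\sum_{j<k}\delta_j .
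\]
Then $\dot\xi=\Omega\xi+\Pj_\xi\Delta\xi$ and $\dot r=\Omega r+R\Pj_\xi\Delta\xi$.

\medskip
\noindent\textit{The equation of one token.} Fix $k\geq2$ and the trajectories of the first $k-1$ tokens. Regard the weights $a_{kj}$ as functions of $t$ and of the position $x$ of token $k$. On the unit ball each score is bounded by $B$ and is $2B$-Lipschitz in $x$. Thus $a_{kj}\leq e^{2B}/k$, the Lipschitz constant of $a_{kj}$ is at most $4Be^{2B}/k$, and
\[
a:=1-a_{kk}\geq\alpha:=(1+e^{2B})^{-1}.
\]
Token $k$ solves
\begin{equation}
\label{eq:decomp}
\dot x=\Omega x+aF_\xi(x)+G(t,x),
\end{equation}
where
\[
G=\Pj_xV_0\sum_{j<k}a_{kj}(x_j-\xi)+\Pj_x\Delta\Big(a_{kk}x+\sum_{j<k}a_{kj}x_j\Big).
\]
The bounds on the weights give
\[
|G|+\operatorname{Lip}_xG\leq C(e_k+\eta),\qquad |G-\Pj_\xi\Delta\xi|\leq C(e_k+\eta|x-\xi|).
\]
In particular, since $e_k\le2$, the right-hand side of~\eqref{eq:decomp} is $C_1$-Lipschitz in $x$ for a constant $C_1$. By Lemma~\ref{lem:mobius}, any two solutions $x,y$ of~\eqref{eq:decomp} satisfy
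\begin{align}
\tfrac{d}{dt}|x-\xi|&=-\tfrac a2\big(1+\la v,x\ra\big)|x-\xi|+O(e_k+\eta|x-\xi|),\label{eq:dxi}\\
\tfrac{d}{dt}|x-r|&=\tfrac a2\big(1-\la v,x\ra\big)|x-r|+O(e_k+\eta),\label{eq:dr}\\
\tfrac{d}{dt}|x-y|&=\Big(-\tfrac a2\la v,x+y\ra+O(|y-r|+e_k+\eta)\Big)|x-y|,\label{eq:dxy}
\end{align}
with $a=a(t,x)$. For the last line, write
\[
a(t,x)F_\xi(x)-a(t,y)F_\xi(y)=a(t,x)\big(F_\xi(x)-F_\xi(y)\big)+\big(a(t,x)-a(t,y)\big)F_\xi(y)
\]
and use $|F_\xi(y)|\leq C|y-r|$.

Let $\psi=|x-r|/|x-\xi|\in[0,\infty]$. We can choose $\rho\leq1/4$, and then $\theta\in(0,1)$, such that with $\eta=\theta$ the following statements hold whenever $e_k\leq\theta$.
\begin{itemize}
\item[(a)] If $\rho/2\leq\psi\leq2/\rho$, then $\frac{d}{dt}\log\psi\geq\alpha/2$.
\item[(b)] If two solutions both have $\psi\leq\rho$, then $\frac d{dt}|x-y|\geq\frac\alpha2|x-y|$.
\item[(c)] If $\psi\geq1/\rho$, then $\frac d{dt}|x-\xi|\leq-\frac\alpha2|x-\xi|+C_0e_k$.
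\end{itemize}
Indeed, $\psi\leq\rho$ implies $|x-r|\leq2\rho$, and $\psi\geq1/\rho$ implies $|x-\xi|\leq2\rho$. As $\la v,r\ra=-1$ and $\la v,\xi\ra=1$, statements (b) and (c) follow from~\eqref{eq:dxy} and~\eqref{eq:dxi} for small $\rho$ and $\theta$. In (a), both distances are at least $\rho/(2M)$, because $|\xi-r|\geq2/M$. So~\eqref{eq:dxi} and~\eqref{eq:dr} give $\frac d{dt}\log\psi=a+O(\theta/\rho)$, and it suffices to decrease $\theta$. This fixes $\eta$.

\begin{lemma}
\label{lem:escape}
Suppose that $e_k\leq\theta$ on $[T,\infty)$. For $t\geq T$, let $N_t$ be the set of initial positions $x_k(0)$ for which $\psi(t)\leq\rho$. The sets $N_t$ are nonempty, compact and decreasing in $t$, and
\[
\operatorname{diam}N_t\leq e^{C_1T-\alpha(t-T)/2}.
\]
If $x_k(0)\notin N_t$, then $\psi\geq1/\rho$ on $[t+C_2,\infty)$, where $C_2=\frac4\alpha\log\frac1\rho$.
\end{lemma}

\begin{proof}
The flow of~\eqref{eq:decomp} consists of homeomorphisms of the sphere, so $N_t$ is compact and contains the preimage of $r(t)$. By (a), after time $T$ the function $\psi$ cannot cross $\rho$ or $1/\rho$ downwards, and it passes from the first level to the second within time $C_2$. This proves the monotonicity and the last assertion.

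Two solutions starting in $N_t$ have $\psi\leq\rho$ throughout $[T,t]$, and their distance at time $t$ is at most $4\rho\leq1$. By (b), their distance at time $T$ is at most $e^{-\alpha(t-T)/2}$. Gr\"onwall's inequality, applied backwards on $[0,T]$, gives the diameter bound.
\end{proof}

\noindent\textit{Contraction.} Write $\psi_k$ for the function $\psi$ of token $k$. Let $\mathcal P(m,T)$ be the property that $e_k\leq\theta$ and $\psi_k\geq1/\rho$ on $[T,\infty)$ for all $2\leq k\leq m$. It depends only on the first $m$ initial positions. With $s=4C_0/\alpha$, it implies
\begin{equation}
\label{eq:contract}
\delta_k(t)\leq u_k(t):=2k^se^{-\alpha(t-T)/4}\qquad(k\leq m,\ t\geq T).
\end{equation}
This is trivial for $k=1$. If it holds for all $j<k$, then $e_k\leq u_k/(s+1)$, so $\dot u_k\geq-\frac\alpha2u_k+C_0e_k$. Since $\delta_k(T)\leq2\leq u_k(T)$, comparison with (c) proves it for $k$.

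\medskip
\noindent\textit{Proof of (i).} If the first $k-1$ tokens collapse, then $e_k\to0$, and Lemma~\ref{lem:escape} applies for some $T$. The intersection of the sets $N_t$ is a single point. Its trajectory has $\psi\leq\rho$, and hence $\delta_k\geq1/M$, for all $t\geq T$. Every other trajectory eventually satisfies (c), which gives $\delta_k\to0$.

The set of collapsing initial conditions is Borel, so Fubini's theorem and induction on $k$ show that it has full measure. A collapsing trajectory satisfies $\mathcal P(n,T)$ for some $T$, so it converges exponentially by~\eqref{eq:contract}.

\medskip
\noindent\textit{Proof of (ii).} A subset of the sphere with diameter $u\leq1$ has uniform measure at most $u$. Indeed, it lies in a cap of angular radius $\varphi\leq\pi u/2$, and this cap has measure at most $\varphi/\pi$ because $\sin^{d-2}$ is nondecreasing on $[0,\pi/2]$.

The property $\mathcal P(1,0)$ always holds. Given deterministic $m<n$ and $T$, put
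\[
m'=\min\{n,\ m+1+\lfloor\theta m/4\rfloor\},\qquad
T'=T+\frac4\alpha\log\frac{4m^s}\theta,\qquad
T''=T'+\frac2\alpha\Big(C_1T'+\log\frac n\eps\Big).
\]
Suppose that $\mathcal P(m,T)$ holds. By~\eqref{eq:contract}, $\delta_j\leq\theta/2$ on $[T',\infty)$ for $j\leq m$. Whatever the other tokens do, on this interval we have
\[
e_k\leq\frac\theta2+\frac{2(k-1-m)}k\leq\theta\qquad(m<k\leq m').
\]
For each such $k$, condition on the first $k-1$ initial positions and apply Lemma~\ref{lem:escape} from time $T'$. The probability that $x_k(0)\in N_{T''}$ is at most $\eps/n$. Therefore
\[
\mathbb P\big(\mathcal P(m,T)\text{ holds and }\mathcal P(m',T''+C_2)\text{ fails}\big)\leq(m'-m)\eps/n .
\]
We have $T''+C_2\leq C(T+\log(2n/\eps))$, and either $m'=n$ or $m'\geq(1+\theta/4)m$. After $O(\log n)$ steps we obtain $\mathcal P(n,T_*)$ with probability at least $1-\eps$, for a deterministic $T_*\leq n^C\log(2/\eps)$. On this event,~\eqref{eq:contract} gives $\max_k\delta_k(t)\leq e^{-\alpha t/8}$ for $t\geq2T_*+\frac8\alpha\log(2n^s)$. Since $n\geq2$, enlarging $C$ proves (ii).

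\medskip
\noindent\textit{Proof of (iii).} Now $\Delta=0$, so $\xi(t)=e^{t\Omega}x_1(0)$ and the term containing $\eta$ is absent from~\eqref{eq:dxi}. On a collapsing trajectory, the scores in row $k$ differ by $O(\max_j\delta_j)$, which decays exponentially. Thus $a\to1-1/k$ and $\la v,x_k\ra\to1$ exponentially, and
\[
\dot\delta_k=-\Big(1-\frac1k+\chi_k(t)\Big)\delta_k+O(e_k),\qquad\chi_k\in L^1([0,\infty)).
\]
Since $e_2=0$ and $\delta_2(0)>0$, the function $e^{t/2}\delta_2(t)$ is positive and has a positive limit. For $k\geq3$ we have $1-1/k>1/2$, so variation of constants and induction on $k$ show that $e^{t/2}\delta_k(t)$ is bounded. \qed

\section{Stable separation}
\label{sec:proof_converse}

Throughout this section $V$ satisfies the hypotheses of Theorem~\ref{thm:converse}. Write $\lambda=\lambda_{\max}$ and $\Gamma_t=e^{t(V-\lambda I_d)}$. Fix an eigenbasis of $\mathbb C^d$ closed under conjugation, with eigenvalues $\mu_i$ and coordinate functionals $\ell_i$, so that $\ell_i(Vx)=\mu_i\ell_i(x)$. Let $L$ be the real invariant subspace belonging to the leading eigenvalues. The first two tokens solve~\eqref{eq:single}, with
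\[
\log\frac a{1-a}=\la x_2,A(t)(x_1-x_2)\ra .
\]

\subsection{Reference trajectories}

Let $U=L\oplus E$, where $E$ is either $\{0\}$ or the span of the real and imaginary parts of one non-leading basis vector. Call an index $i$ \emph{transverse} if $\ell_i$ vanishes on $U$. Let $\Pi$ be the projection onto $U$ that deletes the transverse coordinates. Denote by $(\mu_0,\ell_0)$ the eigenvalue and coordinate of the vector defining $E$, or of any leading basis vector if $E=\{0\}$.

A \emph{reference} is a solution $(\xi(t),x^*(t))\in\Sp(L)\times\Sp(U)$, $t\geq0$, of~\eqref{eq:single} with a prescribed measurable weight $a=a^*(t)$, subject to two conditions.
\begin{itemize}
\item[(R1)] All leading coordinates of $\xi(0)$ are nonzero. The quantities $a^*$, $1-a^*$, $|x^*-\xi|$ and $|\ell_0(x^*)|$ are bounded below by a positive constant.
\item[(R2)] If $E\neq\{0\}$, then $\operatorname{Re}\mu_i\leq\operatorname{Re}\mu_0$ for all transverse $i$. If $E=\{0\}$, then for all transverse $i$ and all $t$,
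\[
(1-a^*)(\lambda-\operatorname{Re}\mu_i)\geq2a^*\,|\mu_0\ell_0(\xi)/\ell_0(x^*)| .
\]
\end{itemize}
The last inequality holds once $\sup a^*$ is small compared with $\inf|\ell_0(x^*)|$.

Linearize the equation for $x\in\Sp(U)$ in $(x,a)$ along a reference. In a parallel orthonormal frame along $x^*$, this gives
\begin{equation}
\label{eq:linear}
\dot y=N(t)y+u\,b(t),\qquad b=F_\xi(x^*),
\end{equation}
with bounded coefficients. The reference is \emph{stabilizable} if some bounded measurable feedback $u=\la\gamma(t),y\ra$ makes~\eqref{eq:linear} uniformly exponentially stable. This condition is vacuous when $\dim U=1$.

We use a standard consequence of variation of constants. Suppose that $f(t,y)$ has bounded first and second derivatives in $y$, and that the linearization of $\dot y=f(t,y)$ along a solution $y^*$ is uniformly exponentially stable. Then there is $C$ such that, for all small $\delta$ and all $T$,
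\begin{equation}
\label{eq:total}
|y(0)-y^*(0)|\leq\delta,\quad |\dot y-f(t,y)|\leq\delta\text{ on }[0,T]
\quad\Longrightarrow\quad |y-y^*|\leq C\delta\text{ on }[0,T].
\end{equation}

\begin{lemma}
\label{lem:trap}
Fix a reference. Suppose that a bounded $A(t)$ produces the weight $a^*$ along it, and that the resulting linearization for the second token on $\Sp(U)$ is uniformly exponentially stable. Then $\inf_t|x_2-x_1|>0$ for all initial positions in a neighborhood of $(\xi(0),x^*(0))$ in $(\Sp^{d-1})^2$. If the reference is stabilizable, there is such an $A(t)$ of rank at most one.
\end{lemma}

\begin{proof}
For the last assertion, view the feedback $\gamma$ as a tangent vector at $x^*$ and set
\[
A(t)=\frac1{\la x^*,\xi-x^*\ra}\Big(x^*\log\frac{a^*}{1-a^*}+\frac{\gamma}{a^*(1-a^*)}\Big)(x^*)^\top .
\]
This is bounded by (R1), since $\la x^*,\xi-x^*\ra=-|\xi-x^*|^2/2$. The function $x\mapsto\la x,A(\xi-x)\ra$ takes the value $\log(a^*/(1-a^*))$ at $x^*$. Its gradient there is $A(\xi-x^*)-A^\top x^*$, whose tangential part is $\gamma/(a^*(1-a^*))$. Hence the attention weight has value $a^*$ and tangential gradient $\gamma$, as required.

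For the first assertion, start within distance $\delta$ of the reference. For $t\geq0$ the matrices $\Gamma_t$ are bounded and $|\Gamma_t\xi(0)|$ is bounded below. Thus $|x_1-\xi|\leq C\delta$, and $|\ell_i(x_1)|\leq C\delta e^{-ct}$ for every non-leading $i$.

Fix a small $\delta_0>0$, independent of $\delta$, and consider an interval $[0,T]$ on which $|x_2-x^*|\leq\delta_0$. There $|\ell_0(x_2)|$ is bounded below. For transverse $i$, the ratio $\varrho=\ell_i(x_2)/\ell_0(x_2)$ solves
\begin{equation}
\label{eq:transverse}
\dot\varrho=\Big((1-a)(\mu_i-\mu_0)-a\mu_0\frac{\ell_0(x_1)}{\ell_0(x_2)}\Big)\varrho+a\mu_i\frac{\ell_i(x_1)}{\ell_0(x_2)} .
\end{equation}
The last term is $O(\delta e^{-ct})$. If $E\neq\{0\}$, then (R2) bounds the real part of the coefficient of $\varrho$ by $C\delta e^{-ct}$. If $E=\{0\}$, this real part is uniformly negative on the reference, and hence nonpositive for small $\delta_0$ and $\delta$. In both cases $|\varrho|\leq C\delta$, so $|x_2-\Pi x_2|\leq C\delta$, with $C$ independent of $T$.

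When $x_1=\xi$, the vector field of the second token is tangent to $\Sp(U)$. It follows that $\Pi x_2/|\Pi x_2|$ solves the equation on $\Sp(U)$ up to an error $O(\delta)$. By~\eqref{eq:total}, $|x_2-x^*|\leq C'\delta$ on $[0,T]$. If $C'\delta<\delta_0$, continuity extends this bound to all times. The conclusion follows from (R1) for small $\delta$.
\end{proof}

\begin{lemma}
\label{lem:control}
Suppose that, along a reference, the function $g$ of~\eqref{eq:gap} satisfies $\max_{[t,t+T_0]}|g|\geq c_0$ for some $T_0,c_0>0$ and all $t\geq0$. Then~\eqref{eq:linear} is controllable on every interval of length $T_0$, and the reference is stabilizable.
\end{lemma}

\begin{proof}
We drop the stars and work in $U$, so $V^\top$ denotes the adjoint of $V|_U$. Put $\nu=\la x,(1-a)Vx+aV\xi\ra$. For a tangent vector $y\perp x$, equation~\eqref{eq:linear} reads $\Pj_x\dot y=(1-a)\Pj_xVy-\nu y+ub$. Its adjoint equation is
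\[
\dot p=-(1-a)V^\top p+\nu p-a\la p,V\xi\ra x,\qquad p\perp x .
\]
This equation preserves $p\perp x$ and gives $\frac d{dt}\la p,y\ra=u\la p,b\ra$. Set
\[
f_m=\la p,V^m\xi\ra,\qquad \varphi=\la p,b\ra=f_1-\la p,Vx\ra .
\]
Differentiating gives
\begin{align}
\dot f_m&=af_{m+1}+\big(\nu-\la\xi,V\xi\ra\big)f_m-af_1\la x,V^m\xi\ra,\label{eq:fm}\\
\tfrac d{dt}\la p,Vx\ra&=af_2-af_1\la x,Vx\ra .\nonumber
\end{align}
Subtracting the second line from the first with $m=1$, we obtain
\begin{equation}
\label{eq:switch}
\dot\varphi=g f_1 .
\end{equation}

We claim that $\int_t^{t+T_0}\varphi^2\geq c|p(t)|^2$ for some $c>0$, uniformly in $t$ and $p$. If not, take a sequence of intervals and adjoint solutions, of unit norm at the left endpoint, whose integrals tend to zero. Translate the intervals to $[0,T_0]$. Along a subsequence, $\xi,x,p$ converge uniformly and $a$ converges weak-$*$ in $L^\infty$. The equations are affine in $a$, so the limits solve them. In the limit $a$ is bounded below, $p$ never vanishes, $\varphi\equiv0$, and $g\neq0$ on some subinterval.

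On that subinterval~\eqref{eq:switch} gives $f_1=0$, and then~\eqref{eq:fm} gives $f_m=0$ for every $m\geq1$. The leading coordinates of $\xi(t)$ are bounded away from zero, so they are nonzero in the limit. The leading eigenvalues are distinct and nonzero, so $V\xi,V^2\xi,\dots$ span $L$. Hence $p\perp L$. We also have $p\perp x$ and $p\perp Vx$, so $p$ is orthogonal to $z$ and $Vz$, where $z$ is the $E$-component of $x$. If $E\neq\{0\}$, then $z\neq0$ by (R1), and $z,Vz$ span $E$. Thus $p=0$, a contradiction.

Let $\Phi$ be the transition matrix of $N$. The claim says that
\[
\int_t^{t+T_0}\Phi(t,s)b(s)b(s)^\top\Phi(t,s)^\top ds\succeq cI,
\]
which gives controllability. Stabilizability follows by the classical Gramian construction \citep{kalman,cheng}, which we recall. For $\omega>\sup\|N\|$, the matrix
\[
S(t)=\int_t^\infty e^{-2\omega(s-t)}\Phi(t,s)b(s)b(s)^\top\Phi(t,s)^\top ds
\]
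is bounded and uniformly positive definite, and $\dot S=-bb^\top+2\omega S+NS+SN^\top$. The feedback $u=-\frac12\la S^{-1}b,y\ra$ then gives $\frac d{dt}\la y,S^{-1}y\ra=-2\omega\la y,S^{-1}y\ra$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}: layer-dependent scores}

By Lemma~\ref{lem:trap}, it suffices to find a stabilizable reference. We give $L$ the inner product of $\R^d$ and define $R=(V-2\lambda I)^{-1}V$ on $L$. This map multiplies each leading coordinate by a number of modulus one. There are three cases.

\medskip
\noindent\textit{Case 1: $\dim L=1$, or $V|_L$ is conformal and $\lambda<0$.} Take $U=L$, any $\xi(0)$ with nonzero leading coordinates, $x^*=R\xi$, and a small constant $a^*>0$. By Lemma~\ref{lem:mobius} this is a reference with $b=0$. If $\dim L=1$, there is nothing to stabilize. Otherwise~\eqref{eq:mobius} shows that solutions of~\eqref{eq:linear} satisfy $\frac d{dt}|y|=a^*\lambda|y|$, so they decay without feedback.

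\medskip
\noindent\textit{Case 2: $V|_L$ is not conformal.} Take $U=L$. On $L$ the group $\Gamma_t$ is quasi-periodic. Let $|Y|_*^2$ be the time average of $|\Gamma_tY|^2$. This defines a $\Gamma_t$-invariant inner product on $L$. For this inner product $V|_L$ is conformal and $R$ is orthogonal. For the original one $R$ is not orthogonal, since
\[
|VY|^2-|(V-2\lambda I)Y|^2=4\lambda\big(\la VY,Y\ra-\lambda|Y|^2\big)
\]
does not vanish identically on $L$. We can therefore choose $\xi_0\in L$ with nonzero leading coordinates, $|\xi_0|_*=1$, and $|R\xi_0|\neq|\xi_0|$.

Set $\xi=\Gamma_t\xi_0/|\Gamma_t\xi_0|$ and write $x=\Gamma_tY/|\Gamma_tY|$ with $|Y|_*=1$. If $\Pj^*$ denotes the tangent projection for the averaged inner product, then~\eqref{eq:single} becomes
\[
\dot Y=a\,\Pj^*_YV\Big(\frac{|\Gamma_tY|}{|\Gamma_t\xi_0|}\xi_0-Y\Big).
\]
Take $a=\eps w(t,Y)$, where $w=|\Gamma_t\xi_0|\,(|\Gamma_tY|+|\Gamma_t\xi_0|)$ lies between two positive constants. The function
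\[
w\Big(\frac{|\Gamma_tY|}{|\Gamma_t\xi_0|}-1\Big)=|\Gamma_tY|^2-|\Gamma_t\xi_0|^2
\]
has time average zero. Hence the averaged equation is $\dot Y=\eps\bar w(Y)\Pj^*_YV(\xi_0-Y)$, with $\bar w>0$. By Lemma~\ref{lem:mobius} for the averaged inner product, $R\xi_0$ is an equilibrium. By~\eqref{eq:mobius}, all eigenvalues of the linearization there have real part $\eps\bar w(R\xi_0)\lambda\neq0$.

We apply the averaging theorem \citep[Section~V.3]{hale}: if $f(t,Y)$ is smooth and quasi-periodic in $t$, and its time average has a hyperbolic zero $Y_0$, then for small $\eps>0$ the equation $\dot Y=\eps f(t,Y)$ has a solution $Y_\eps$ on $\R$ with $\sup_t|Y_\eps(t)-Y_0|\to0$ as $\eps\to0$. With $Y_0=R\xi_0\ne\xi_0$, this gives a solution $x^*$ with weight $a^*(t)=\eps w(t,Y_\eps(t))$. The lower bounds on $|x^*-\xi|$ and $|\ell_0(x^*)|$ are uniform in small $\eps$, so (R1) and (R2) hold.

As $\eps\to0$, the function $g$ converges uniformly to the quasi-periodic function
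\[
g_0(t)=\frac d{dt}\log\frac{|\Gamma_tR\xi_0|}{|\Gamma_t\xi_0|}.
\]
If $g_0$ vanished identically, the ratio would be constant. Averaging the squares would show that the constant is $1$, contrary to $|R\xi_0|\neq|\xi_0|$. A nonzero quasi-periodic function exceeds half its supremum in absolute value on every sufficiently long interval. Thus Lemma~\ref{lem:control} applies for small $\eps$.

\medskip
\noindent\textit{Case 3: $V|_L$ is conformal, $\lambda>0$ and $\dim L\geq2$.} By hypothesis $L\neq\R^d$. Rescale time so that $V|_L=I+\Omega$. Let $\mu_0$ be a non-leading eigenvalue of largest real part, let $E$ be the corresponding subspace, and put $\kappa=1-\operatorname{Re}\mu_0>0$. Then (R2) holds. Fix $\xi(0)\in\Sp(L)$ with nonzero leading coordinates.

Write $x=(y+z)/|y+z|$ with $y\in\Sp(L)$ and $z\in E$. Equation~\eqref{eq:single} becomes
\begin{align*}
\dot y&=\Omega y+aF_\xi(y)+a\big(|y+z|-1\big)\Pj_yV\xi,\\
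\dot z&=(1-a)(V-I)z-a|y+z|\la y,V\xi\ra z .
\end{align*}
Let $D=|y-R\xi|$ and $Z=|\ell_0(z)|$, which is a norm on $E$. For small $D$ and $Z$, Lemma~\ref{lem:mobius} gives
\[
\dot D=a\big((1+O(D))D+O(Z)\big),\qquad \dot Z/Z=-(1-a)\kappa+a\big(1+O(D+Z)\big).
\]
Hence there is $C_3$ such that, for all small $\zeta>0$ and $a_0>0$, the following hold in the region $\{D\leq C_3\zeta,\ \zeta\leq Z\leq2\zeta\}$:
\[
\dot D>0\ \text{ if }D=C_3\zeta,\ a>0;\qquad
\frac{\dot Z}Z\in[-2\kappa,-\tfrac\kappa2]\ \text{ if }a=a_0;\qquad
\frac{\dot Z}Z\in[\tfrac12,2]\ \text{ if }a=1-a_0 .
\]
Start at time $T$ with $D=0$ and $Z=\zeta$, and solve \emph{backwards} in time. Use $a=a_0$ until $Z=2\zeta$, then $a=1-a_0$ until $Z=\zeta$, and repeat. The trajectory stays in the region, and the length of every complete phase lies between two positive constants depending only on $\kappa$. Let $T\to\infty$ along a subsequence for which the solutions and the switching times converge. We obtain a solution on $[0,\infty)$ with the same properties. It stays within $O(\zeta)$ of $R\xi$, so (R1) holds once $\zeta$ is fixed small enough.

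It remains to check the hypothesis of Lemma~\ref{lem:control}. Each complete phase with $a=a_0$ lasts at least $\tau=(\log2)/(2\kappa)$. For $a=0$, the solution starting from $(y,z)$ has
\[
g(t)=\frac d{dt}\log|\Gamma_t(y+z)| .
\]
The norm is real-analytic in $t$, and it is unbounded as $t\to-\infty$ because $z\neq0$. So $g$ does not vanish identically on $[0,\tau]$. The set $\{|y|=1,\ \zeta\leq Z\leq2\zeta\}$ is compact and solutions depend continuously on $a$. Therefore, for small $a_0$, the maximum of $|g|$ over each complete phase with $a=a_0$ is bounded below. These phases recur with bounded gaps, so Lemma~\ref{lem:control} applies. \qed

\subsection{Proof of Theorem~\ref{thm:converse}: constant scores}

Let $V$ be normal, and take the eigenbasis orthonormal. Then $V|_L$ is conformal, so Case~2 does not occur.

In Case~1 take $A=\beta I_d$. Along $(\xi,R\xi)$ the weight equals $(1+e^{\beta(1-\la R\xi,\xi\ra)})^{-1}$. This is constant in time and tends to zero as $\beta\to\infty$. Since $b=0$, the gradient of the weight does not enter the linearization, and Lemma~\ref{lem:trap} applies for large $\beta$.

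In Case~3 keep $\Omega,\kappa,E$ as above and write $\xi(t)=e^{t\Omega}\xi_0$. Now $E\perp L$, and $\la z,Vz\ra=(1-\kappa)|z|^2$ on $E$. Decompose $x\in\Sp(U)$ as $x=e^{t\Omega}q+z$ with $q\in L$ and $z\in E$. Since $|z|^2=1-|q|^2$, the vector $q$ solves the closed equation
\begin{equation}
\label{eq:q}
\dot q=aV(\xi_0-q)+\Big((1-a)\kappa(1-|q|^2)+a\big(1-\la q,V\xi_0\ra\big)\Big)q .
\end{equation}
Fix $s>\max\{2,\|V\|\}$ and put
\[
q^*=(V-sI)^{-1}V\xi_0,\qquad a^*=\frac\kappa{\kappa+s-1}.
\]
Every leading eigenvalue satisfies $|\mu_j|<|\mu_j-s|$, so $|q^*|<1$. The identities $V(\xi_0-q^*)=-sq^*$ and $\la q^*,V\xi_0\ra=(1-s)|q^*|^2$ show that $(q^*,a^*)$ is an equilibrium of~\eqref{eq:q}. It gives a reference on which $g=-\kappa(1-|q^*|^2)$ is a nonzero constant.

By Lemma~\ref{lem:control}, system~\eqref{eq:linear} is controllable. Since $z\neq0$, the derivative of $x\mapsto q$ maps the tangent space of $\Sp(U)$ onto $L$. Thus the linearization of~\eqref{eq:q} at $(q^*,a^*)$ is controllable as well. It has constant coefficients, so a constant linear feedback stabilizes it.

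We realize this feedback with $A=A_L\oplus\sigma I$ on $L\oplus L^\perp$, where $\sigma\in\R$ and $A_L$ is a real polynomial in $V|_L$. Since $A_L$ commutes with $e^{t\Omega}$, on $\Sp(U)$ we have
\[
\log\frac a{1-a}=h(q):=\la q,A_L(\xi_0-q)\ra-\sigma(1-|q|^2).
\]
The linear map $(A_L,\sigma)\mapsto(h(q^*),\nabla h(q^*))$ acts between spaces of dimension $\dim L+1$. We show that it is injective. Suppose that $h(q^*)=0$ and
\[
\nabla h(q^*)=A_L(\xi_0-q^*)-A_L^\top q^*+2\sigma q^*=0 .
\]
Let $c_j$ be the eigenvalue of $A_L$ on the leading eigenvector with index $j$, so that $A_L^\top$ has eigenvalue $\bar c_j$ there. All leading coordinates of $q^*$ are nonzero, so the last equation says that $sc_j+\mu_j\bar c_j=2\sigma\mu_j$. As $s>|\mu_j|$, its unique solution is
\[
c_j=2\sigma\frac{s\mu_j-|\mu_j|^2}{s^2-|\mu_j|^2},\qquad\text{and then}\qquad \operatorname{Re}c_j-\sigma=-\sigma\frac{|\mu_j-s|^2}{s^2-|\mu_j|^2}.
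\]
Using $\nabla h(q^*)=0$ once more, and summing over the leading indices, we find
\[
0=h(q^*)=-\sigma+\sum_j(\operatorname{Re}c_j-\sigma)|\ell_j(q^*)|^2=-\sigma\Big(1+\sum_j\frac{|\mu_j|^2|\ell_j(\xi_0)|^2}{s^2-|\mu_j|^2}\Big).
\]
Thus $\sigma=0$ and $A_L=0$. The map is therefore onto, and some constant $A$ makes $q^*$ an exponentially stable equilibrium of~\eqref{eq:q}.

Finally, start both tokens within distance $\delta$ of the reference in $(\Sp^{d-1})^2$, and let $e^{t\Omega}q$ be the $L$-component of $x_2$. As long as $|q-q^*|+|x_2-\Pi x_2|\leq\delta_0$, with $\delta_0$ small and fixed, $|\ell_0(x_2)|$ is bounded below. Equation~\eqref{eq:transverse} then gives $|x_2-\Pi x_2|\leq C\delta$, as in Lemma~\ref{lem:trap}. So $q$ solves the stabilized equation~\eqref{eq:q} up to an error $O(\delta)$, and~\eqref{eq:total} gives $|q-q^*|\leq C\delta$. For small $\delta$, continuity extends both bounds to all times. The $E$-component of $x_2$ thus stays bounded below, while that of $x_1$ is $O(\delta)$. Hence $\inf_t|x_2-x_1|>0$. \qed

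\end{document}
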